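# Reflective Hamiltonian Monte Carlo up to the Computational Threshold: Smooth Densities on Balls and Products of Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonconvex potentials, the mixing-time bound of Lee et al. (2026) for reflective Hamiltonian Monte Carlo (ReHMC) is exponential in the smoothness $L$ and the gradient bound $G$. We determine when polynomial sampling is possible on two kinds of support. The first is a product of $m$ Stiefel manifolds $V_{r,u}$, where $r-u\ge2$ or $(r,u)=(2,1)$. We prove that every $L$-smooth potential gives a spectral gap of at least $r-u-2L$, regardless of $m$ and $G$. If $2L\le r-u$, a polar version of ReHMC mixes in a number of iterations polynomial in the dimension and $G$. If $2L>r-u$, every first-order algorithm needs exponentially many queries in $m$ in the worst case. The second support is a ball of radius $R$ in $\mathbb R^d$. When $2LR^2\le GR\le\mathrm{poly}(d)$, polynomial worst-case sampling is possible exactly when $2LR^2\le d+O(\sqrt{d\log d})$, and ReHMC achieves it throughout this range.

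## 1. Introduction

Many statistical models have parameters confined to a bounded region or to a set of orthonormal matrices. Reflective Hamiltonian Monte Carlo (ReHMC) handles a bounded region by reflecting leapfrog trajectories at its boundary (Mohasel Afshar & Domke, 2015; Chalkis et al., 2023). Lee et al. (2026) extended the method to other supports by placing them in a convex container. Using the polar expansion of Jauch et al. (2021), they applied it to the Stiefel manifold $V_{r,u}=\{X\in\mathbb R^{r\times u}:X^\top X=I_u\}$.

The targets in these applications are rarely log-concave. For an $L$-smooth potential with gradient bounded by $G$, on a container of diameter $2R$, the bound of Lee et al. (2026) contains a factor $\exp(C_1RG+C_2LR^2)$. They name this factor as a main limitation, and a similar one occurs for Langevin methods (Ma et al., 2019). The bound is polynomial only when $RG+LR^2=O(\log d)$. This leaves open whether the factor comes from the analysis, from the algorithm, or from the sampling problem.

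Earlier work answers parts of this question. The criterion of Bakry & Émery (1985) applies on the Stiefel manifold, but it restricts the gradient of the potential as well as its Hessian. For example, for Bingham–von Mises–Fisher densities with linear coefficient $C$, the resulting condition of Jiang (2026) reads $2L+\|C\|_2<r-u-1$. On spheres, bounds that are uniform in the linear term are known for linear potentials (Zhang et al., 2011). Bauerschmidt & Bodineau (2019) treat quadratic potentials on products of spheres through a Gaussian decomposition specific to quadratics. Anari et al. (2024) allow nonquadratic potentials on the discrete cube when the Hessian is below a small constant. On $\mathbb R^d$, Chak (2024) and He & Zhang (2025) give upper and lower query bounds under tail or moment assumptions, without a sharp threshold.

In this paper, we find the exact threshold on a product of $m$ copies of $V_{r,u}$, assuming $r-u\ge2$ or $(r,u)=(2,1)$. Every $L$-smooth potential gives a spectral gap of at least $r-u-2L$. Polar ReHMC mixes in polynomially many iterations whenever $2L\le r-u$, including equality. For any larger fixed $L$, every algorithm needs $e^{\Omega(m)}$ queries on some target. For products of spheres $S^{r-1}$, the threshold is thus $2L=r-1$, whereas Bauerschmidt & Bodineau (2019) cover quadratic potentials for all $2L<r$. General smooth potentials therefore become intractable strictly before quadratic ones.

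We also study the Euclidean ball, which is the container used by Lee et al. (2026). There ReHMC remains polynomial until $2LR^2$ exceeds $d$ by order $\sqrt{d\log d}$, and beyond that point no algorithm is polynomial in the worst case. The polynomial range of $LR^2$ thus grows from order $\log d$ to $d/2$, and the dependence on $G$ becomes polynomial. The positive result holds with the same leading constant on smooth convex containers whose principal curvatures are at least $1/R$ and at most $\mathrm{poly}(d)/R$.

Section 2 describes the algorithm and the assumptions. Section 3 states the spectral gap bounds. Sections 4 and 5 derive mixing times on containers and on products of Stiefel manifolds. Section 6 gives the lower bounds and the thresholds, and Section 7 discusses what remains open. All proofs are in the appendix.

## 2. Reflective Hamiltonian Monte Carlo

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

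**The update.** Let $K\subset\mathbb R^d$ be a convex body with smooth boundary, and let $\pi\propto e^{-U}\mathbf 1_K$. We use the lazy chain with identity mass matrix and one leapfrog step of size $\eta$. At position $q$, it stays put with probability $1/2$. Otherwise it performs the following steps.

1. Draw $p\sim\mathcal N(0,I_d)$ and set $p'=p-\frac\eta2\nabla U(q)$.
2. Move from $q$ with velocity $p'$ for time $\eta$, reflecting specularly at $\partial K$, to reach $(\tilde q,p'')$.
3. Set $\tilde p=p''-\frac\eta2\nabla U(\tilde q)$.
4. Accept $\tilde q$ with probability $\min\{1,e^{H(q,p)-H(\tilde q,\tilde p)}\}$, where $H(q,p)=U(q)+\frac12\|p\|^2$.

The resulting kernel $\mathcal T$ is reversible with respect to $\pi$ (Mohasel Afshar & Domke, 2015; Chalkis et al., 2023).

**Assumptions.** The support is either a container $K$ with Lebesgue measure, or $\mathcal M=V_{r,u}^m\subset\mathbb R^{mru}$ with its Haar probability measure $\sigma$. The target $\pi$ has density proportional to $e^{-U}$.

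(A1) **(Curved container.)** $K\subset\mathbb R^d$, $d\ge3$, is a convex body with $C^\infty$ boundary whose principal curvatures lie in $[1/R,1/\rho]$.

(A2) **(Smooth potential.)** $U$ is $C^2$ near the convex hull of the support. On that hull, $\|\nabla^2U\|_2\le L$ and $\|\nabla U\|\le G$.

(A3) **(Frame dimensions.)** Either $r-u\ge2$ or $(r,u)=(2,1)$.

By Blaschke's rolling theorems, (A1) implies that $K$ lies in a ball of radius $R$, and that each point of $K$ lies in a ball of radius $\rho$ contained in $K$. The derivatives in (A2) are Euclidean, and $U$ need not be convex. Assumption (A3) includes every sphere of positive dimension.

**Query complexity.** A first-order algorithm may be randomized and may query $(U(x),\nabla U(x))$ at adaptively chosen points. The query complexity of a class of targets is the least number of queries with which some algorithm achieves total-variation error at most $1/4$ on every member. Each ReHMC iteration uses at most one new query.

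## 3. Spectral Gaps without Convexity

Let $\operatorname{gap}(\pi)$ be the largest $\gamma$ such that $\gamma\operatorname{Var}_\pi f\le\int\|\nabla f\|^2d\pi$ for all smooth $f$. On $\mathcal M$, this gradient is taken in the induced metric.

**Theorem 3.1** (Products of Stiefel manifolds)**.** *Let the support be $V_{r,u}^m$, and assume (A2) and (A3). Then*
$$\operatorname{gap}(\pi)\ \ge\ r-u-2L .$$
*If $2L\le r-u$, then also $\operatorname{gap}(\pi)\ge1/(2mu)$.*

**Theorem 3.2** (Containers)**.** *Let the support be $K$, and assume (A1) and (A2).*

*(i) We have $\operatorname{gap}(\pi)\ge(d-2)/R^2-2L$.*

*(ii) If $K$ is a ball of radius $R$, then $\operatorname{gap}(\pi)\ge(d+1)/R^2-2L$. Moreover, with $\Delta=(2LR^2-d)_+$,*
$$\operatorname{gap}(\pi)\ \ge\ R^{-2}\exp\{-8(\Delta+1)^2/d\}. \tag{1}$$

None of these bounds involves $G$.

**Proof strategy and relation to prior work.** The Riemannian Hessian of $U$ on $V_{r,u}$ contains a term proportional to $X^\top\nabla U$, which is why the Bakry–Émery criterion fails for large gradients. We use only the directions orthogonal to the columns of $X$, and split the generator into $r-u$ pieces, one for each vector of a complementary frame. The unwanted term is absent from the inner product of two different pieces. These inner products alone bound the norm of the generator from below. For the uniform measure on a sphere, this recovers the constant in Lichnerowicz's classical estimate.

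The passage from one factor to a product follows the Bochner argument for spin systems presented by Ledoux (2001). For containers and for the circle we integrate by parts against an auxiliary vector field, in the spirit of Kolesnikov & Milman (2016) and Arnaudon et al. (2018). Our fields are built from the potential so that $G$ cancels. The proof of (1) also flattens the potential on a sublevel set, an idea used in a different form by Chak (2024).

## 4. Mixing Analysis

**Warmness of the initialization.** An initial law $\pi_0$ is $w$-warm if $\pi_0\le w\pi$. Under (A1) and (A2), the uniform law on $K$ is $e^{2RG}$-warm.

**Theorem 4.1.** *Assume (A1) and (A2), and let $0<\gamma\le\operatorname{gap}(\pi)$. Take $\eta=\frac12\min\{\rho/d,\,1/G,\,(Ld)^{-1/2}\}$. If $\pi_0$ is $w$-warm and $\varepsilon\in(0,1/2)$, then $\|\pi_0\mathcal T^k-\pi\|_{\rm TV}\le\varepsilon$ for*
$$k\ \gtrsim\ \Big[1+\Big(\frac{d^2}{\rho^2}+G^2+Ld\Big)\frac{\gamma+L}{\gamma^2}\Big]\log\frac w\varepsilon .$$

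The proof is a standard conductance argument. Its use lies in the combination with Theorem 3.2.

**Below the threshold.** If $2LR^2\le(1-\delta)(d-2)$ for some $\delta\in(0,1]$, it suffices to take
$$k\ \gtrsim\ \delta^{-2}\Big(\frac{dR^2}{\rho^2}+\frac{G^2R^2}{d}\Big)\log\frac w\varepsilon .$$

**Arbitrary smoothness on the ball.** For a ball and any $L$, it suffices by (1) to take
$$k\ \gtrsim\ (d^2+G^2R^2+dLR^2)(1+LR^2)\,e^{16(\Delta+1)^2/d}\log\frac w\varepsilon . \tag{2}$$

## 5. HMC for Densities on Products of Stiefel Manifolds

We follow the polar construction of Lee et al. (2026), with a penalty that is convex in the singular values. Put $d=mru$ and $a=1/(4\sqrt d)$.

**(i) Euclidean embedding.** For $B=(B_1,\dots,B_m)\in\mathbb R^d$ with full-rank blocks $B_l\in\mathbb R^{r\times u}$, write $B_l=\Gamma_lP_l$, where $P_l=(B_l^\top B_l)^{1/2}$. Set $\Gamma(B)=(\Gamma_1,\dots,\Gamma_m)\in\mathcal M$.

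**(ii) Container and penalty.** On the unit ball $\widetilde K$ of $\mathbb R^d$, define
$$\widetilde U(B)=U(\Gamma(B))+\lambda\sum_{l=1}^m\sum_{j=1}^u\big(2a-s_j(B_l)\big)_+^2 ,$$
where the $s_j$ are singular values. Under $\widetilde\pi\propto e^{-\widetilde U}\mathbf 1_{\widetilde K}$, the factors $\Gamma$ and $P$ are independent and $\Gamma\sim\pi$. No thinning is needed.

**(iii) Sampling.** Fix $X^0\in\mathcal M$, and draw $B^{(0)}$ uniformly from the ball of radius $a$ about $3aX^0$. Run ReHMC for $\widetilde\pi$ and return $\Gamma(B^{(k)})$.

**Theorem 5.1.** *Assume (A2), (A3) and $2L\le r-u$. For $\varepsilon\in(0,1/2)$, put $\Lambda=d\log d+G\sqrt d+\log(1/\varepsilon)$. Take $\lambda=C_0d\Lambda$ and $\eta=1/(4\lambda\sqrt d)$, with $C_0$ a sufficiently large universal constant. Then the law of $\Gamma(B^{(k)})$ is within $\varepsilon$ of $\pi$ in total variation for*
$$k\ \gtrsim\ d^5(d+G)\Lambda^3 .$$

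No warm start is assumed, and we have not optimized the polynomial. Theorem 4.1 does not apply directly, because $\widetilde U$ is singular at rank-deficient matrices. The proof shows that the penalty makes a neighborhood of those matrices negligible.

## 6. Lower Bounds and Computational Thresholds

**Theorem 6.1** (Products)**.** *Fix $r>u\ge1$ and $L>(r-u)/2$. There are $c,C>0$, depending only on $r,u,L$, such that for all large $m$ the class (A2) on $V_{r,u}^m$ with $G\ge C\sqrt m$ has query complexity at least $e^{cm}$.*

**Theorem 6.2** (One ball or one Stiefel manifold)**.** *There are universal constants $c,C>0$ with the following property. Consider the class (A2) in either of two settings:*

- *a ball of radius $R$ in $\mathbb R^d$, with $G\ge2LR$, $N=d+2$ and $\beta=2LR^2$;*
- *the manifold $V_{r,u}$, $r>u$, with $G\ge Cr^5$, $N=r-u+1$ and $\beta=2L$.*

*If $\beta\ge N+\Delta$ with $0<\Delta\le N$, the query complexity is at least $c\exp(c\Delta^2/N)-1$.*

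Theorems 5.1 and 6.1 give the first threshold.

**Corollary 6.3.** *Fix $L$, and fix $(r,u)$ satisfying (A3). The class (A2) on $V_{r,u}^m$ has query complexity polynomial in $m$ and $G$ if and only if*
$$2L\le r-u .$$
*In that case polar ReHMC attains a polynomial bound.*

Bound (2), with the uniform start, and Theorem 6.2 give the second.

**Corollary 6.4.** *Consider the class (A2) on balls in $\mathbb R^d$, where $R,L,G$ depend on $d$ and $2LR^2\le GR\le d^{O(1)}$. The following are equivalent as $d\to\infty$:*

1. *the query complexity is polynomial in $d$;*
2. *ReHMC, with the uniform start and the step size of Theorem 4.1, reaches error $1/4$ on every target in polynomially many iterations;*
3. *$2LR^2\le d+O(\sqrt{d\log d})$.*

*Remark 6.5* (A single Stiefel manifold). Suppose $(r-u)/\log r\to\infty$. The complexity on $V_{r,u}$ is polynomial in $r$ and $G$ when $2L\le r-u$. It is superpolynomial when $(2L-r+u)/\sqrt{(r-u)\log r}\to\infty$. The threshold $r-u$ is therefore sharp to leading order even for $m=1$, including when $u$ is proportional to $r$.

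## 7. Conclusions

On balls, and on products of Stiefel manifolds satisfying (A3), ReHMC is polynomial throughout the range of smoothness in which any first-order method is polynomial in the worst case. The gradient bound affects the running time only polynomially.

Three limitations remain. First, the upper bounds exclude $r-u=1$ with $u\ge2$, that is, the groups $SO(r)$ for $r\ge3$, although Theorem 6.1 covers them. Second, for a single Stiefel manifold we have not determined the width of the transition. Third, the polynomial in Theorem 5.1 is too large to guide tuning.

## Organization of the Appendix

Appendix A proves the spectral gap bounds, Appendix B the mixing-time bounds, and Appendix C the lower bounds.

## A. Proofs of the Spectral Gap Bounds

Mollifying $U$ replaces $L$ by $L+o(1)$, and Poincaré inequalities pass to the limit. We may therefore take $U$ smooth. We also use the perturbation principle of Holley & Stroock (1987): adding a function of oscillation $t$ to the potential decreases the gap by at most a factor $e^{t}$.

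### A.1. Proof of Theorem 3.1

Put $n=r-u$ and $W=\frac L2\|X\|^2-U$. Then $0\preceq\nabla^2W\preceq2LI$ on the convex hull. Since $\|X\|$ is constant on $\mathcal M$, we have $\pi\propto e^W\sigma$.

First let $m=1$. Regard $X$ as the first $u$ columns of $O=(o_1,\dots,o_r)\in SO(r)$, and lift functions and $\pi$ to $SO(r)$. Let $E_{pq}$ be the left-invariant vector field generated by $e_pe_q^\top-e_qe_p^\top$. Thus $E_{pq}o_q=o_p$ and $E_{pq}o_p=-o_q$, while the other columns are fixed. The indices $a,b$ range over $\{1,\dots,u\}$, and $i,j$ over $\{u+1,\dots,r\}$.

The adjoint of a left-invariant field $E$ in $L^2(\pi)$ is $E^*=-E-(EW)$. For two such fields, $EE'^*=E'^*E-[E,E']-(EE'W)$. Hence
$$\int E^*\phi\;E'^*\psi\,d\pi=\int\big\{E'\phi\;E\psi-\phi\,[E,E']\psi-\phi\psi\,EE'W\big\}\,d\pi . \tag{3}$$
For a smooth function $f$ of $X$, define
$$\mathcal L_if=\sum_aE_{ia}^*E_{ia}f,\qquad \mathcal L=\sum_i\mathcal L_i,\qquad \xi_i=\sum_a(E_{ia}f)\,o_ie_a^\top,\qquad \xi=\sum_i\xi_i .$$
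Then $\xi=(I-XX^\top)\nabla f$, so $\|\xi\|\le\|\nabla f\|$. The operator $\mathcal L$ commutes with rotations of the last $n$ columns, so $\mathcal Lf$ is again a function of $X$.

**Lemma A.1.** *Let $m=1$ and assume (A3). If $W$ is smooth and convex on the convex hull of $V_{r,u}$, then*
$$\int(\mathcal Lf)^2d\pi\ \ge\ \int\big\{n\|\xi\|^2-\nabla^2W(\xi,\xi)\big\}\,d\pi .$$

The lemma is proved in Sections A.2 and A.3.

*Proof of Theorem 3.1. Step 1: Products.* Define $\mathcal L^{(l)}$ and $\xi^{(l)}$ as above in the $l$-th factor, and let $\mathcal L$ and $\xi$ be their sums over $l$. Applying Lemma A.1 with the other factors held fixed gives
$$\int(\mathcal L^{(l)}f)^2d\pi\ge\int\big\{n\|\xi^{(l)}\|^2-\nabla^2W(\xi^{(l)},\xi^{(l)})\big\}d\pi .$$
If $E$ and $E'$ act on different factors, they commute and $EE'W=\nabla^2W(EX,E'X)$. With $\phi=Ef$ and $\psi=E'f$, the first term in (3) is then a square. Consequently, for $l\ne l'$,
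$$\int\mathcal L^{(l)}f\,\mathcal L^{(l')}f\,d\pi\ge-\int\nabla^2W(\xi^{(l)},\xi^{(l')})\,d\pi .$$
Summing over all pairs gives
$$\int(\mathcal Lf)^2d\pi\ge\int\big\{n\|\xi\|^2-\nabla^2W(\xi,\xi)\big\}d\pi\ge(n-2L)\int\|\xi\|^2d\pi . \tag{4}$$

*Step 2: Duality.* The functions $\mathcal Lf$ are dense among the mean-zero functions in $L^2(\mathcal M,\pi)$. To see this, let $\phi$ be orthogonal to all of them. Averaging test functions over $SO(n)^m$ shows that $\mathcal L\phi=0$ weakly on $SO(r)^m$. The fields $E_{ia}$ of the $m$ factors generate the Lie algebra of this connected group. By Hörmander's (1967) theorem, $\phi$ is smooth. The identity $\int\phi\,\mathcal L\phi\,d\pi=0$ then shows that all these fields annihilate $\phi$, so $\phi$ is constant.

Suppose $2L<n$, and let $g$ be smooth with mean zero. By integration by parts and (4),
$$\int g\,\mathcal Lf\,d\pi=\int\langle\nabla g,\xi\rangle\,d\pi\le(n-2L)^{-1/2}\|\nabla g\|_{L^2(\pi)}\|\mathcal Lf\|_{L^2(\pi)} .$$
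Letting $\mathcal Lf\to g$ proves the first claim.

*Step 3: The endpoint.* Suppose $2L\le n$. Let $U_1$ be $U$ minus its first-order Taylor polynomial at $0$, so that $|U_1|\le nmu/4$ on $\mathcal M$. Put $t=1/(nmu)$. The potential $U-tU_1$ has gap at least $n-(1-t)2L\ge1/(mu)$. Since $tU_1$ has oscillation at most $1/2$, we obtain $\operatorname{gap}(\pi)\ge e^{-1/2}/(mu)\ge1/(2mu)$. $\square$

### A.2. Proof of Lemma A.1 when $n\ge2$

Fix $i\ne j$. We have
$$[E_{ia},E_{jb}]=-\delta_{ab}E_{ij},\qquad [E_{ij},E_{ja}]=E_{ia},\qquad E_{ij}f=0 .$$
Apply (3) with $E=E_{ia}$, $E'=E_{jb}$, $\phi=Ef$ and $\psi=E'f$. The three terms are as follows.

- Since $[E,E']f=0$, the first is $(E_{ia}E_{jb}f)^2$.
- The second is $\delta_{ab}(E_{ia}f)(E_{ij}E_{ja}f)=\delta_{ab}(E_{ia}f)^2$.
- Since $E_{jb}W=\langle\nabla W,o_je_b^\top\rangle$ and $E_{ia}o_j=0$, the third is $-\phi\psi\,\nabla^2W(o_ie_a^\top,o_je_b^\top)$.

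Summing over $a$ and $b$ gives
$$\int\big\{\mathcal L_if\,\mathcal L_jf+\nabla^2W(\xi_i,\xi_j)\big\}\,d\pi\ \ge\ \int\|\xi_i\|^2d\pi . \tag{5}$$
For a positive semidefinite form $A$ and $v=\sum_iv_i$, Cauchy–Schwarz gives $\sum_iA(v_i,v_i)\ge A(v,v)/n$. Therefore $\sum_{i\ne j}A(v_i,v_j)\le\frac{n-1}nA(v,v)$. Sum (5) over ordered pairs $i\neq j$, and apply this inequality to both terms on the left:
$$\frac{n-1}{n}\int\big\{(\mathcal Lf)^2+\nabla^2W(\xi,\xi)\big\}\,d\pi\ \ge\ (n-1)\int\|\xi\|^2d\pi .$$
Dividing by $(n-1)/n$ proves the lemma. $\square$

### A.3. Proof of Lemma A.1 for the circle

The next identity is also used for the ball.

**Lemma A.2.** *On the unit sphere $S^n$, let $\xi$ be a smooth tangent field, let $W$ be smooth near $S^n$, and put $s=\langle\nabla W,x\rangle$. Suppose $\|z\|<1$, or $\|z\|=1$ and $n\ge3$. Put $p=\langle z,x\rangle$ and $F=-(z-px)/(1-p)$. Then $\|F\|^2=(\|z\|^2-p^2)/(1-p)^2$, and*
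$$\int\big(\|\nabla\xi\|^2+s\|\xi\|^2\big)e^Wd\sigma=\int\Big[\|\nabla\xi+F\otimes\xi\|^2+\Big(\frac{np+\langle\nabla W,x-z\rangle}{1-p}-2\|F\|^2\Big)\|\xi\|^2\Big]e^Wd\sigma ,$$
*where $\nabla\xi$ is the covariant derivative.*

*Proof.* Expand the square and integrate the cross term $\langle F,\nabla\|\xi\|^2\rangle$ by parts. Since $F$ is the spherical gradient of $\log(1-p)$,
$$\operatorname{div}F=\frac{np}{1-p}-\|F\|^2,\qquad s+\langle F,\nabla W\rangle=\frac{\langle\nabla W,x-z\rangle}{1-p}.$$
These give the identity. If $\|z\|=1$, first remove a cap of radius $\theta$ about $z$. The boundary term is $O(\theta^{n-2})$, and the integrands are $O(\|x-z\|^{-2})$, so we may let $\theta\to0$. $\square$

For convex $W$, let $\ell_z$ be its first-order Taylor polynomial at $z$, and define
$$W_z=W-\ell_z,\qquad D=\langle\nabla W_z(x),x-z\rangle .$$
Convexity gives $0\le W_z\le D$.

Now let $x=(\cos\theta,\sin\theta)$, and identify $\xi$ with $f'$. We have $\frac{d^2}{d\theta^2}W(x)=\nabla^2W(x',x')-s$. By (3), Lemma A.1 is equivalent to
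$$\mathcal Q_W:=\int\{\xi'^2+(s-1)\xi^2\}\,e^Wd\theta\ge0 .$$

*Step 1: Affine $W$.* We may take $W=\omega\cos\theta$. It suffices to show that every nonzero eigenvalue of $\mathcal Lf=-f''+\omega\sin\theta\,f'$ is at least $1$. The function $\phi=\sin\theta\,e^{-(\omega/3)\cos\theta}$ is positive on the open upper half circle and vanishes at its endpoints. It satisfies
$$\mathcal L\phi=\big(1+\tfrac29\omega^2\sin^2\theta\big)\phi .$$
Pairing $\phi$ with the positive Dirichlet ground state on this half circle shows that the lowest Dirichlet eigenvalue is at least $1$. This covers odd eigenfunctions, for every $\omega$. If $f$ is a nonconstant even eigenfunction, then $e^{\omega\cos\theta}f'$ is an odd eigenfunction for $-\omega$ with the same eigenvalue.

*Step 2: Convex $W$.* Let $z$ minimize $W(z)-\log(1-\|z\|^2)$ over the open disc. Then $\nabla W(z)=-2z/(1-\|z\|^2)$. Substituting into Lemma A.2 with $n=1$ gives
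$$\mathcal Q_W=\int\Big[(\xi'+F\xi)^2+\frac{D-c}{1-p}\,\xi^2\Big]e^{\ell_z+W_z}d\theta ,$$
where the function $c$ satisfies
$$1-c=2p+\frac{2(\|z\|^2-p)}{1-\|z\|^2}-\frac{2(\|z\|^2-p^2)}{1-p}=\frac{2(\|z\|^2-p)^2}{(1-\|z\|^2)(1-p)}\ge0 .$$
The same formula, with $D=W_z=0$, represents $\mathcal Q_{\ell_z}$. Because $c\le1$, the map $t\mapsto(t-c)e^t$ is nondecreasing on $[0,\infty)$. Hence $(D-c)e^{W_z}\ge(W_z-c)e^{W_z}\ge-c$. Together with $e^{W_z}\ge1$, this gives $\mathcal Q_W\ge\mathcal Q_{\ell_z}\ge0$. $\square$

### A.4. Proof of Theorem 3.2

**Part (i).** Translate $K$ into the ball of radius $R$ about $0$. Let $f$ be a Neumann eigenfunction of the weighted Laplacian with eigenvalue $\gamma=\operatorname{gap}(\pi)$, and put $\xi=\nabla f$. The weighted Reilly formula (Ma & Du, 2010) reads
$$\gamma\int\|\xi\|^2d\pi=\int\big\{\|\nabla^2f\|^2+\nabla^2U(\xi,\xi)\big\}d\pi+\int_{\partial K}\mathrm{II}(\xi,\xi)\,d\pi_\partial . \tag{6}$$
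Here $\pi_\partial$ is surface measure weighted by the density of $\pi$, and the second fundamental form satisfies $\mathrm{II}\succeq R^{-1}I$.

Put $b=L+(d-1)/R^2$ and $\Phi=\frac b2\|x\|^2-U$, so that $\nabla^2\Phi\succeq(d-1)R^{-2}I$. Let $F=\nabla\Phi/\|\nabla\Phi\|$. This field is bounded and singular at no more than one point, so the divergence theorem applies. Moreover,
$$\operatorname{div}F-\langle F,\nabla U\rangle\ \ge\ \frac{(d-1)^2}{R^2\|\nabla\Phi\|}+\|\nabla\Phi\|-bR\ \ge\ \frac{d-1}R-LR .$$
Since $\|F\|=1$, the boundary term in (6) is at least
$$\frac1R\int\Big\{\big(\operatorname{div}F-\langle F,\nabla U\rangle\big)\|\xi\|^2+2\nabla^2f(F,\xi)\Big\}d\pi\ \ge\ \int\Big\{\Big(\frac{d-2}{R^2}-L\Big)\|\xi\|^2-\|\nabla^2f\|^2\Big\}d\pi .$$
Substituting into (6) and using $\nabla^2U\succeq-LI$ proves (i).

**Part (ii).** Scale so that $R=1$, and put $n=d+1\ge4$. The first $d$ coordinates of a uniform point on $S^n$ are uniform on $K$. Lift $U$ through this projection. The projection is $1$-Lipschitz, so it suffices to bound the gap on $S^n$.

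Theorem 3.1 gives the bound $d+1-2L$, which also proves (1) when $\Delta=0$. Now let $\beta=2L=d+\Delta$, and put $t=\Delta+1=\beta-n+2$. As before, the lifted density is proportional to $e^W$, with $0\preceq\nabla^2W\preceq\beta I$ on the unit ball.

If $t>\beta/2$, compare $W$ with $\ell_0$, using $0\le W-\ell_0\le\beta/2$. This gives a gap of at least $ne^{-\beta/2}\ge e^{-8t^2/d}$. Assume from now on that $t\le\beta/2$.

*Step 1: Modifying the potential.* Let $z$ minimize $W(z)+\frac n2\|z\|^2$ over the closed unit ball. Then $\nabla W(z)=-bz$, where $b\ge n$, and $b>n$ only if $\|z\|=1$. Define
$$\chi(y)=\frac{8t^2}{\beta}\big(1-e^{-y/(8t)}\big),\qquad \widetilde W=W-\chi(W_z).$$
Let $A$ be the average of $\nabla^2W$ over the segment $[z,x]$. Then $\nabla W_z=A(x-z)$ and $A^2\preceq\beta A$, so $\|\nabla W_z\|^2\le\beta D$. We also have $\beta\chi'(W_z)\ge t-D/8$, $0\le\chi'\le1/2$ and $|\chi''|\le1/(8\beta)$. Therefore
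$$\nabla^2\widetilde W=(1-\chi')\nabla^2W+|\chi''|\,\nabla W_z\nabla W_z^\top\preceq\Big(\beta-t+\frac D4\Big)I=\Big(n-2+\frac D4\Big)I . \tag{7}$$

*Step 2: The radial derivative.* By the choice of $z$,
$$np+\langle\nabla\widetilde W,x-z\rangle=(1-\chi')D+n\|z\|^2+(b-n)(\|z\|^2-p)\ \ge\ \frac D2+n\|z\|^2 .$$
Also $\|z\|^2-p^2\le\|z\|^2(1-p^2)$, so $2\|F\|^2\le4\|z\|^2/(1-p)$. Let $\nu\propto e^{\widetilde W}\sigma$ and $\tilde s=\langle\nabla\widetilde W,x\rangle$. Since $n\ge4$ and $1-p\le2$, Lemma A.2 gives
$$\int\big(\|\nabla\xi\|^2+\tilde s\|\xi\|^2\big)d\nu\ \ge\ \int\frac D4\|\xi\|^2d\nu . \tag{8}$$

*Step 3: Conclusion.* Let $\xi$ be the gradient of a first nonconstant eigenfunction for $\nu$. Bochner's formula on $S^n$, together with (7) and (8), gives
$$\operatorname{gap}(\nu)\int\|\xi\|^2d\nu=\int\big\{\|\nabla\xi\|^2+(n-1+\tilde s)\|\xi\|^2-\nabla^2\widetilde W(\xi,\xi)\big\}d\nu\ \ge\ \int\|\xi\|^2d\nu .$$
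Finally, $0\le W-\widetilde W\le8t^2/d$, so the perturbation principle gives (1). $\square$

## B. Proofs of the Mixing-Time Bounds

Say that $\mu$ has isoperimetric constant at least $h$ if every measurable partition $S_1,S_2,S_3$ satisfies
$$\mu(S_3)\ge h\operatorname{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}.$$
We use three known facts.

- **(F1)** Let $\mu\propto e^{-V}$ on a closed connected manifold or a convex body. If $\operatorname{Ric}+\operatorname{Hess}V\succeq-\kappa I$ with $\kappa\ge0$, and $\operatorname{gap}(\mu)\ge\gamma$, then $h\gtrsim\gamma/\sqrt{\gamma+\kappa}$ (Ledoux, 2004; De Ponti & Mondino, 2021).
- **(F2)** A log-concave law on a set of diameter at most $2$ has $h\gtrsim1$ (Lovász & Simonovits, 1993). A product of two laws has $h\gtrsim\min\{h_1,h_2\}$ (Bobkov & Houdré, 1997).
- **(F3)** Suppose a lazy reversible chain satisfies $\int_S\mathcal T_x(S^c)\,d\mu\ge\Phi\cdot(\mu(S)-s)$ whenever $s<\mu(S)\le1/2$. From a $w$-warm start, its total-variation error after $k$ steps is at most $ws+we^{-k\Phi^2/2}$ (Lovász & Simonovits, 1993).

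### B.1. A conductance lemma

For a potential $V$ on $K$, call an interior point $x$ *regular* if $V$ is $C^1$ on $\{y\in K:\|y-x\|\le4\eta\sqrt d\}$ and, for all $y$ in this set,
$$\|\nabla V(x)\|\le\frac1\eta,\qquad\|\nabla V(y)-\nabla V(x)\|\le\frac1{\eta\sqrt d}.$$

**Lemma B.1.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a smooth convex body that is a union of balls of radius $\rho$, and let $\eta\le\rho/(2d)$. Suppose $\mu\propto e^{-V}\mathbf 1_K$ has isoperimetric constant at least $h$, and put $\phi=\min\{1,\eta h\}$. Let $\varepsilon\in(0,1/2)$, and suppose some set $\Omega$ of regular points has $\mu(\Omega^c)\le\phi\varepsilon/(4w)$. Then ReHMC from a $w$-warm start has error at most $\varepsilon$ after $O(\phi^{-2}\log(w/\varepsilon))$ iterations.*

*Proof. Step 1: Overlap.* Let $x,x'\in\Omega$ with $\|x-x'\|\le\eta$. Define $A$ as the set of $y\in K$ such that $\|y-x\|\le2\eta\sqrt d$ and
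$$|\langle y-x,e\rangle|\le3\eta\|e\|\quad\text{for each }e\in\{x'-x,\ \nabla V(x),\ \nabla V(x')\}.$$
Choose a ball of radius $\rho$ in $K$ that contains $x$, and let $o$ be its center. For $Z\sim\mathcal N(0,I_d)$, the event
$$\{\|Z\|\le2\sqrt d,\ \langle Z,x-o\rangle\le-\|x-o\|\}$$
has probability at least $\frac34\mathbb P(1\le Z_1\le2)\ge0.1$. On this event, with $t=\|x-o\|\le\rho$,
$$\|x+\eta Z-o\|^2\le t^2-2\eta t+4\eta^2d\le\rho^2 .$$
The three linear conditions fail with total probability below $0.01$. Hence $A$ has mass at least $0.09$ under $\mathcal N(x,\eta^2I)$.

Fix $q\in\{x,x'\}$. By convexity, almost every $y\in A$ can be proposed from $q$ without reflection. The density of such proposals is that of $\mathcal N(q-\frac{\eta^2}2\nabla V(q),\eta^2I)$. On $A$, it is at least $e^{-6}$ times the density of $\mathcal N(x,\eta^2I)$. Since $\|y-q\|\le3\eta\sqrt d$, regularity bounds the energy error by
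$$V(y)-V(q)-\tfrac12\langle\nabla V(q)+\nabla V(y),y-q\rangle+\tfrac{\eta^2}8\big(\|\nabla V(y)\|^2-\|\nabla V(q)\|^2\big)\le\tfrac92+\tfrac12 .$$
Thus $\mathcal T_x$ and $\mathcal T_{x'}$ both dominate one measure of mass $\alpha=0.04\,e^{-11}$.

*Step 2: Conductance.* Let $\mu(S)\le1/2$, and define
$$S_1=\{x\in S\cap\Omega:\mathcal T_x(S^c)<\alpha/2\},\qquad S_2=\{x\in S^c\cap\Omega:\mathcal T_x(S)<\alpha/2\}.$$
Let $S_3$ be the rest of $K$. Step 1 gives $\operatorname{dist}(S_1,S_2)\ge\eta$. Both sets have mass at least $\mu(S)-\mu(S_3)$, so isoperimetry gives $\mu(S_3)\ge\phi\mu(S)/2$. By reversibility,
$$\int_S\mathcal T_x(S^c)\,d\mu\ \ge\ \frac\alpha4\,\mu(S_3\cap\Omega)\ \ge\ \frac{\alpha\phi}8\Big(\mu(S)-\frac\varepsilon{2w}\Big).$$
Apply (F3) with $s=\varepsilon/(2w)$. $\square$

### B.2. Proof of Theorem 4.1

With the stated step size, (A2) makes every interior point regular. By (F1) with $\kappa=L$, we have $h^{-2}\lesssim(\gamma+L)/\gamma^2$. Lemma B.1 gives the result. $\square$

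### B.3. Proof of Theorem 5.1

*Step 1: Isoperimetry.* The second fundamental form of $\mathcal M$ has blocks $-\frac12X_l(\xi_l^\top\zeta_l+\zeta_l^\top\xi_l)$, so its norm is at most $\|\xi\|\|\zeta\|$. It follows that $\operatorname{Hess}U\succeq-(L+G)I$, and the Gauss equation gives $\operatorname{Ric}\succeq-2dI$. Theorem 3.1 gives $\operatorname{gap}(\pi)\ge1/(2d)$. Since $L\le d$, (F1) shows that $\pi$ has isoperimetric constant
$$h\gtrsim\frac1{d\sqrt{d+G}}. \tag{9}$$

For one block, put $S=B_l^\top B_l=P^2$, and let $p_1,\dots,p_u$ be the eigenvalues of $P$. The polar Jacobian (see Jauch et al., 2021) is
$$dB_l\ \propto\ (\det S)^{(r-u-1)/2}\,d\sigma\,dS\ \propto\ \prod_jp_j^{\,r-u}\prod_{i<j}(p_i+p_j)\;d\sigma\,dP .$$
A symmetric concave function of the eigenvalues is concave in the matrix (Davis, 1957). This applies to the logarithm of the last density and to minus the penalty. Hence, under $\widetilde\pi$, the law of $(P_1,\dots,P_m)$ is log-concave on a convex subset of the unit ball. The map $(\Gamma,P)\mapsto B$ is $\sqrt2$-Lipschitz there. By (F2), the bound (9) also holds for $\widetilde\pi$.

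*Step 2: Warmness and small singular values.* The starting ball lies in $\widetilde K$ and occupies a fraction $a^d$ of its volume. All singular values on it are at least $2a$, so the penalty vanishes there. The oscillation of $U$ on $\mathcal M$ is at most $2G\sqrt d$. The start is therefore $w$-warm with $w=a^{-d}e^{2G\sqrt d}$, and $\log(w/\varepsilon)\lesssim\Lambda$.

Let $\Omega$ be the set of interior points at which all singular values are at least $a$. The law of $P$ does not depend on $U$, so the same volume comparison gives
$$\widetilde\pi(\Omega^c)\le a^{-d}e^{-\lambda a^2}=a^{-d}e^{-C_0\Lambda/16}. \tag{10}$$

*Step 3: Regularity.* In one block, the derivative of $\Gamma$ in direction $Y$ is $\Gamma A+(I-\Gamma\Gamma^\top)YP^{-1}$, where $PA+AP=\Gamma^\top Y-Y^\top\Gamma$. Its norm is at most $\|Y\|/s_{\min}$. The penalty is $C^1$ on full-rank matrices, with gradient at most $4\lambda a\sqrt d=\lambda$. Thus, wherever all singular values are at least $a/2$,
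$$\|\nabla\widetilde U\|\le8G\sqrt d+\lambda\le2\lambda .$$
Since $4\eta\sqrt d=1/\lambda\le a/2$, every point of $\Omega$ is regular. Also $\eta\le1/(2d)$.

*Step 4: Conclusion.* With $\phi=\min\{1,\eta h\}$, (9) gives
$$\phi^{-2}\lesssim\lambda^2d^3(d+G)=C_0^2\,d^5(d+G)\Lambda^2 .$$
In particular, $\log\{4wa^{-d}/(\phi\varepsilon)\}\le\log C_0+O(\Lambda)$. For large $C_0$, (10) is therefore at most $\phi\varepsilon/(4w)$. Lemma B.1 now applies, and mapping $B$ to $\Gamma(B)$ does not increase total variation. $\square$

## C. Proofs of the Lower Bounds

Both proofs hide most of the mass in a region that queries are unlikely to meet, as in Ge et al. (2018), Chak (2024) and He & Zhang (2025). The new point is to do so as soon as the smoothness passes the threshold.

**Lemma C.1.** *Let $U_j=U_0-\psi_j$ be a finite family of $C^1$ potentials with $\psi_j\ge0$ on $\mathbb R^d$, and let $\pi_0$ be the target for $U_0$. Suppose $\mathbb E_{\pi_0}e^{\psi_j}\ge2$ for every $j$. Suppose also that at each $x$, at most a fraction $q$ of the $\psi_j(x)$ are positive. Then the family has query complexity at least $1/(4q)-1$.*

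*Proof.* The target for $U_j$ gives mass at most $1/2$ to $\{\psi_j=0\}$. A successful algorithm must therefore output a point with $\psi_j>0$ with probability at least $1/4$. Where $\psi_j=0$, we also have $\nabla\psi_j=0$. So the runs on $U_j$ and $U_0$, with the same randomness, agree until a query has $\psi_j>0$. Choose $j$ uniformly. A union bound over the $k$ queries and the output of the run on $U_0$ gives $(k+1)q\ge1/4$. $\square$

On $V_{r,u}$, we use the laws
$$\nu_\omega\propto\exp\Big(\omega\sum_{a<u}X_{aa}\Big)\sigma .$$

### C.1. Proof of Theorem 6.1

Constants in this proof may depend on $r,u,L$, but not on $m$.

*Step 1: One factor.* Put $n=r-u$. As $\omega\to\infty$, the first $u-1$ columns under $\nu_\omega$ converge to $e_1,\dots,e_{u-1}$. The last column is conditionally uniform given the others. It thus converges in law to the uniform measure on the unit sphere of $\operatorname{span}(e_u,\dots,e_r)$.

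Let $g_0\in C_c^\infty(\mathbb R^{r\times u})$ equal $X_{uu}/\|Xe_u\|$ near $V_{r,u}$. On the manifold, its Euclidean gradient satisfies $\|\nabla g_0\|^2=1-g_0^2$. Hence $\mathbb E\|\nabla g_0\|^2/\mathbb Eg_0^2\to n<2L$. Fix $\omega$ and a multiple $g$ of $g_0$ such that, under $\nu_\omega$,
$$\mathbb Eg^2=1,\qquad q_0:=\mathbb E\|\nabla g\|^2<2L .$$
Negating the last column shows that the law of $g$ is symmetric.

*Step 2: The family.* Choose $q_0<q_1<q_2$ and $b>1$ with $bq_2<2L$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $q_1$ and to $0$ above $q_2$. Since $b>1$, there are $a>0$ and a smooth function $\varphi$ with
$$\varphi=0\text{ on }(-\infty,a],\qquad 0\le\varphi''\le b,\qquad \varphi''=0\text{ on }[1,\infty),\qquad \varphi(1)>\tfrac12 .$$
For $s\in\{\pm1\}^m$ and a small $\tau>0$, define
$$t_s=\frac1m\sum_ls_l\,g(X_l),\qquad Q=\frac1m\sum_l\|\nabla g(X_l)\|^2,\qquad \psi_s=m\,\chi(Q)\,\tau^2\varphi(t_s/\tau),$$
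$$U_0=\frac{bq_2}4\|X\|^2-\omega\sum_l\sum_{i<u}(X_l)_{ii},\qquad U_s=U_0-\psi_s .$$
The target for $U_0$ is $\pi_0=\nu_\omega^{\otimes m}$.

*Step 3: Smoothness.* The functions $t_s$ and $Q$ are bounded. Their gradients are $O(m^{-1/2})$, and their block-diagonal Hessians are $O(m^{-1})$ in operator norm. The function $t\mapsto\tau^2\varphi(t/\tau)$ and its first derivative are $O(\tau)$ on bounded sets. Therefore, in operator norm,
$$\nabla^2\psi_s=m\,\chi(Q)\,\varphi''(t_s/\tau)\,\nabla t_s\nabla t_s^\top+O(\tau).$$
Since $m\|\nabla t_s\|^2=Q$, the leading matrix has spectrum in $[0,bq_2]$. Thus $\|\nabla^2U_s\|_2\le bq_2/2+O(\tau)\le L$ for small $\tau$. On the convex hull, $\|\nabla U_s\|=O(\sqrt m)$.

*Step 4: The hidden region carries the mass.* Under $\pi_0$, the law of $t_s$ does not depend on $s$. For small $\tau$, Cramér's theorem gives
$$\pi_0(t_s\ge\tau)=e^{-m(I(\tau)+o(1))},\qquad I(\tau)=\tfrac12\tau^2+o(\tau^2)\quad(\tau\to0).$$
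Hoeffding's inequality gives $\pi_0(Q>q_1)\le e^{-c_1m}$, with $c_1>0$ independent of $\tau$. Fix $\tau$ small enough for Step 3 and so that $I(\tau)<\min\{c_1,\tau^2\varphi(1)\}$. Then, as $m\to\infty$,
$$\mathbb E_{\pi_0}e^{\psi_s}\ \ge\ e^{m\tau^2\varphi(1)}\big(e^{-m(I(\tau)+o(1))}-e^{-c_1m}\big)\to\infty .$$

*Step 5: The region is hard to find.* For any fixed $X$ and uniform $s$, Hoeffding's inequality gives
$$\mathbb P_s\big(\psi_s(X)>0\big)\le\mathbb P_s\big(t_s(X)>a\tau\big)\le\exp\Big(-\frac{ma^2\tau^2}{2\|g\|_\infty^2}\Big).$$
Lemma C.1 completes the proof. $\square$

### C.2. Proof of Theorem 6.2

Scale the ball to radius $1$. Put $\delta^2=\Delta/(10^4N)$ and $\ell=\lfloor N\delta^4\rfloor=\lfloor10^{-8}\Delta^2/N\rfloor$. If $\ell=0$, the claim is trivial for small $c$. Otherwise $N':=N-\ell-2\ge N/2$.

*Step 1: The family.* A maximal $2\delta$-separated set $\{y_j\}$ in the ball of radius $4\delta$ in $\mathbb R^\ell$ has at least $2^\ell$ points. Define the $C^2$ functions
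$$W_0(y)=\frac{N'}2\|y\|^2,\qquad \psi_j(y)=\frac{\Delta\delta^2}{12}\Big(1-\frac{\|y-y_j\|^2}{\delta^2}\Big)_+^3 .$$
The sets $\{\psi_j>0\}$ are disjoint. Also $\|\nabla^2\psi_j\|_2\le\Delta/2$ and $\|\nabla\psi_j\|\le\Delta\delta/2$. Let $y$ consist of $\ell$ coordinates of $x$, and put
$$U_0=\frac{N+\Delta}4\|x\|^2-W_0(y),\qquad U_j=U_0-\psi_j(y).$$
The Hessian of $W_0+\psi_j$ has spectrum in $[0,N+\Delta]$, so $\|\nabla^2U_j\|_2\le(N+\Delta)/2\le L$. On the unit ball, $\|\nabla U_j\|\le2L$. By Lemma C.1 with $q=2^{-\ell}$, it remains to show that $\mathbb E_{\pi_0}e^{\psi_j}\ge2$.

*Step 2: The ball and the sphere.* For both the unit ball of $\mathbb R^{N-2}$ and the sphere $S^{N-1}$, the density of $y$ under $\pi_0$ is proportional to
$$p(y)=e^{N'\|y\|^2/2}\,(1-\|y\|^2)_+^{N'/2}.$$
We have $p\le e^{-N'\|y\|^4/4}$ everywhere, and $p\ge e^{-N\|y\|^4/2}$ when $\|y\|^2\le1/2$. Let $v_\ell$ be the volume of the unit ball in $\mathbb R^\ell$. Then
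$$\int p\,dy\le v_\ell\,(4/N')^{\ell/4}\,\Gamma(1+\ell/4)\le v_\ell\,(8\ell/N)^{\ell/4}\le v_\ell\,(2\delta)^\ell .$$
If $\|y-y_j\|\le\delta/2$, then $\|y\|\le4.5\,\delta$. Using $\Delta\delta^2=10^4N\delta^4$, we get
$$\psi_j(y)+\log p(y)\ \ge\ \Big(\frac{27\cdot10^4}{768}-\frac{4.5^4}2\Big)N\delta^4\ \ge\ 100\,\ell .$$
Therefore $\mathbb E_{\pi_0}e^{\psi_j}\ge4^{-\ell}e^{100\ell}\ge e^{98}$. This settles the ball and the case $u=1$.

*Step 3: The Stiefel manifold with $u\ge2$.* Let $y$ be the last $\ell$ entries of the last column, and add $-\omega\sum_{a<u}X_{aa}$ to all the potentials. This leaves their Hessians unchanged. Let $X'$ be the first $u-1$ columns and $J=(e_1,\dots,e_{u-1})$, so that $\nu_\omega\propto e^{-\omega\|X'-J\|^2/2}\sigma$.

The manifold $V_{r,u-1}$ is covered by at most $(5r)^{r^2}$ balls of radius $1/(2\sqrt N)$ centered on it, and these balls have equal Haar measure. Hence
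$$\nu_\omega\big(\|X'-J\|^2>1/N\big)\le(5r)^{r^2}e^{-3\omega/(8N)}\le e^{-2N} \tag{11}$$
for some $\omega=O(r^4)$. With this choice, the gradients are $O(r^5)$ on the convex hull.

Let $\zeta$ be the norm of the first $u-1$ entries of the last column. Orthogonality gives $\zeta\le\|X'-J\|$. Write the remaining $N$ entries as $\sqrt{1-\zeta^2}\,\theta$. The law $\nu_\omega$ is invariant under orthogonal maps of the last $N$ rows, so $\theta$ is uniform on $S^{N-1}$ and independent of $\zeta$.

Both $W_0$ and $W_0+\psi_j$ are $2N$-Lipschitz on the unit ball. Replacing $y$ by the corresponding entries of $\theta$ therefore changes them by at most $2N\zeta^2$. By independence, Step 2 and (11),
$$\mathbb E_{\pi_0}e^{\psi_j}=\frac{\mathbb E_{\nu_\omega}e^{W_0+\psi_j}}{\mathbb E_{\nu_\omega}e^{W_0}}\ \ge\ e^{98}\,\frac{\mathbb E_{\nu_\omega}e^{-2N\zeta^2}}{\mathbb E_{\nu_\omega}e^{2N\zeta^2}}\ \ge\ e^{98}\,\frac{e^{-2}/2}{e^2+1}\ \ge\ 2 .$$
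This completes the proof. $\square$
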